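\documentclass[final]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\mf}{\mathfrak}
\newcommand{\geql}{\eqcirc}
\newcommand{\gle}{\prec}
\newcommand{\gz}{\bar{0}}
\newcommand{\gu}{\bar{1}}
\newcommand{\clo}{\mathit{clo}^{\mc H}}
\newcommand{\ordt}{\mathit{ordtcons}}
\newcommand{\fts}{\mathit{fts}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Short Completeness Proof for Order Hyperresolution in G\"odel Logic
with Finitely Many Truth Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guller's order hyperresolution calculus for first-order G\"odel logic is
refutation sound and complete over countable languages with a constant symbol
and finitely many truth constants. We give a short proof of this theorem. We
choose a minimal set of literals meeting all closed instances of a saturated
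theory, extend the order it describes to a linear one, and embed the result in
the unit interval. No separate ground calculus and no reduction lemma are
needed. The proof also shows that, under the same assumptions, the trichotomy
rules of the calculus are redundant.
\end{abstract}

\section{Introduction}
\label{S1}

Questions about multi-step fuzzy inference can be expressed in first-order
G\"odel logic with truth constants, and then reduced to the unsatisfiability of
sets of order clauses \cite{Gul23a}. Guller \cite{Gul23b} treats such sets by
an order hyperresolution calculus. His main result \cite[Theorem~5]{Gul23b}
states that, over a countable language with a constant symbol and finitely many
truth constants, a set of order clauses has a refutation exactly when it is
unsatisfiable. Earlier versions of the calculus appear in
\cite{Gul14,Gul15,Gul19}. They also cover certain infinite sets of truth
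constants, which we do not consider. For prenex formulae, there is another
approach by Skolemisation and chaining \cite{BCF12}.

The proof in \cite{Gul23b} introduces a second calculus for closed clauses,
together with a Lifting Lemma for its deductions. A Reduction Lemma and
K\"onig's Lemma give a Unit Lemma, which selects one literal from each derived
clause without creating a contradiction. Trichotomy rules make atoms and truth
constants comparable, in two different ways according to whether quantifiers
occur. A valuation is then built by a recursion with a four-part invariant, and
its compatibility with the quantifiers is stated without proof. A Reduction
Lemma and K\"onig's Lemma also underlie the recent treatment of Product logic
\cite{Gul27}.

Two observations remove most of this work. First, a \emph{minimal} set of
literals meeting all closed instances of a saturated theory contains no
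contradiction, and a single hyperresolution step proves it. This replaces the
second calculus and the Lifting, Reduction, and Unit Lemmata. Second,
comparability need not be derived. The quantification and witnessing clauses
make a quantified atom the infimum or supremum of its instances in \emph{every}
linear extension of the selected order. The trichotomy rules and the case
distinction therefore disappear, and the valuation comes from an elementary
fact on countable linear orders.

The tools are classical. Minimal sets meeting a family of clauses go back, to
our knowledge, to Robinson's work on classical hyperresolution \cite{Rob65b},
and Bezem \cite{Bez90} uses Zorn's Lemma to prove resolution complete for
infinite clause sets. Fair saturation with Henkin-style witnesses is standard.
So is the use of embeddings preserving infima and suprema in G\"odel logic; see
\cite{Hor69} and \cite[Section~5.3]{Haj98}. From \cite{Gul23b} we keep the term
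model and the choice of truth values as midpoints, but we use none of its
lemmata.

Section~\ref{S2} recalls order clauses and their semantics. Section~\ref{S3}
states the rules and proves the theorem. Section~\ref{S4} gives an example
concerning fresh symbols, and Section~\ref{S5} concludes.

\subsection{Preliminaries}

We use three general results. The first is Zorn's Lemma: a non-empty family of
sets closed under intersections of non-empty nested subfamilies has a minimal
member. The second is Szpilrajn's theorem \cite{Szp30}: every partial order
extends to a linear order on the same set. The third is the Unification Theorem
\cite{Rob65a}: if finitely many finite sets of atoms have a simultaneous
unifier, then they have a most general one, containing no new function symbols.

\section{Order clauses in first-order G\"odel logic}
\label{S2}

Let $\mc L$ be a countable first-order language with infinitely many variables
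and with truth constants $\bar c$, $c\in C_{\mc L}$, where
$\{0,1\}\subseteq C_{\mc L}\subseteq[0,1]$. A \emph{quantified atom} is a
formula $Qx\,p(t_0,\dots,t_n)$, $Q\in\{\forall,\exists\}$, in which some $t_i$
is $x$, and every $t_i$ different from $x$ is free of $x$. Atoms, quantified
atoms, and truth constants are called \emph{elements}. The free term sequence
$\fts(\varepsilon)$ of an element lists, from left to right, its arguments
other than the bound variable. It is empty for a truth constant.

An \emph{order literal} has the form $\varepsilon\geql\upsilon$ or
$\varepsilon\gle\upsilon$, where the \emph{sides} $\varepsilon,\upsilon$ are
elements. An equality literal may be written in either direction. An
\emph{order clause} is a finite set of order literals, written as a
disjunction, and $\square$ is the empty one. We usually omit the word
``order''. For a set $S$ of clauses, $\ordt(S)$ consists of the unit clauses
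$\bar c\gle\bar d$, where $c<d$ and each of $\bar c,\bar d$ is $\gz$, is $\gu$,
or occurs in $S$.

An interpretation has a non-empty universum. It assigns operations to function
symbols and $[0,1]$-valued functions to predicate symbols. The truth value of
$\bar c$ is $c$, and $\forall$, $\exists$ are evaluated as infimum and
supremum. The literal $\varepsilon\geql\upsilon$ is true when its sides have
equal truth values, and $\varepsilon\gle\upsilon$ is true when the left value
is smaller than the right one. An interpretation is a \emph{model} of $S$ if,
under every variable assignment, every clause of $S$ has a true literal. The
other connectives of G\"odel logic do not occur in clauses.

Substitutions act on free occurrences of variables, and are \emph{applicable}
only if no variable is captured. A \emph{variant} of a clause is its image
under an applicable injective renaming of variables. We write $a(x/t)$ for the
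result of substituting $t$ for $x$ in the atom $a$.

\section{Hyperresolution over order clauses}
\label{S3}

\subsection{Order hyperresolution rules}

A \emph{chain} from $\varepsilon_0$ to $\varepsilon_{n+1}$ is a sequence of
literals
\[
\varepsilon_0\diamond_0\varepsilon_1,\
\varepsilon_1\diamond_1\varepsilon_2,\ \dots,\
\varepsilon_n\diamond_n\varepsilon_{n+1}\qquad(n\geq0).
\]
It is a \emph{contradiction} if some $\diamond_i$ is $\gle$, and one of
$\varepsilon_0=\gu$, $\varepsilon_{n+1}=\gz$,
$\varepsilon_0=\varepsilon_{n+1}$ holds. The literals of a contradiction cannot
all be true.

Let $\mc L^+$ be $\mc L$ with a countably infinite supply of new function
symbols of each arity, called \emph{witness symbols}. A \emph{deduction} from a
set $S$ of clauses of $\mc L$ is a finite sequence of clauses. Each of them
lies in $S\cup\ordt(S)$ or is obtained from earlier ones by a rule below. These
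are Rules (15), (18), (19), (22), (23), (26), (27) of \cite{Gul23b}.

\smallskip
\noindent\emph{Hyperresolution.}
Take variants $C_0,\dots,C_n$ of earlier clauses, no two sharing a free
variable. Partition each $C_i$ into $K_i$ and $R_i$, and choose
$\varepsilon_i\diamond_i\upsilon_i\in K_i$, with some $\diamond_i$ equal to
$\gle$. Among the substitutions applicable to all $C_i$, let $\theta$ be a most
general simultaneous unifier of
\begin{equation}
\label{eq:unif}
K_0,\dots,K_n,\ \{\upsilon_0,\varepsilon_1\},\dots,
\{\upsilon_{n-1},\varepsilon_n\},\ E,
\end{equation}
where $E$ is $\{\varepsilon_0,\gu\}$, $\{\upsilon_n,\gz\}$, or
$\{\varepsilon_0,\upsilon_n\}$. Derive
\[
(R_0\cup\dots\cup R_n)\theta .
\]
Thus, to unify (\ref{eq:unif}) for some choice of $E$ is to collapse each $K_i$
to one literal so that these literals form a contradiction.

\smallskip
\noindent\emph{Quantification.}
If $q=\forall x\,a$ occurs in an earlier clause, derive
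\[
q\gle a\vee q\geql a .
\]
For $q=\exists x\,a$, the sides of $\gle$ are exchanged.

\smallskip
\noindent\emph{Witnessing.}
Let $q=\forall x\,a$ and an element $b$ occur in variants of earlier clauses
and share no free variable. With a witness symbol $w$ not yet used in the
deduction, derive
\[
a\big(x/w(\fts(q),\fts(b))\big)\gle b\vee b\geql q\vee b\gle q .
\]
For $q=\exists x\,a$, the sides of each $\gle$ are exchanged.

\smallskip
\noindent\emph{Trichotomy.}
Derive $a\gle b\vee a\geql b\vee b\gle a$ for certain atoms or truth constants
$a,b$ occurring in variants of earlier clauses. The side conditions are
immaterial here, since every such clause is valid and our completeness argument
uses none of them.

\smallskip
The set of clauses occurring in deductions from $S$ is $\clo(S)$. A
\emph{refutation} is a deduction ending in $\square$.

\subsection{Refutational soundness and completeness}

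Assume that $\mc L$ has a constant symbol, and let $\mc U\neq\emptyset$ be the
set of closed terms of $\mc L^+$. Closed instances are always taken over
$\mc U$. The proof rests on three independent lemmata.

\begin{lemma}[Saturation Lemma]
\label{le:sat}
For every set $S$ of clauses of $\mc L$, there is a set
$S^*\supseteq S\cup\ordt(S)$, closed under hyperresolution, whose members are
deducible from $S$ without trichotomy, and which has the following property.
Let $G$ be the set of closed instances of its clauses, and $\mc B$ the set of
sides of literals occurring in $G$. For every $q=\forall x\,a\in\mc B$:
\begin{enumerate}
\item[(a)] for all $t\in\mc U$, $G$ contains
$q\gle a(x/t)\vee q\geql a(x/t)$;
\item[(b)] for all $b\in\mc B$, there is $t\in\mc U$ such that $G$ contains
$a(x/t)\gle b\vee b\geql q\vee b\gle q$.
\end{enumerate}
The same holds for $q=\exists x\,a\in\mc B$, with the sides of each $\gle$
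exchanged.
\end{lemma}

\begin{IEEEproof}
List all clauses and all pairs of elements of $\mc L^+$ in one sequence, each
item appearing infinitely often. Go through the list, building a deduction. At
a clause, append it if it lies in $S\cup\ordt(S)$ or follows from the present
clauses by hyperresolution or quantification. At a pair $(q,b)$ to which
witnessing applies, append the conclusion, using a new witness symbol. Let
$S^*$ consist of all clauses ever appended. Any finitely many of them are
present from some stage on. Hence $S^*$ is closed under hyperresolution and
quantification, and contains a witnessing clause for every eligible pair.

For (a), write $q=q'\sigma$, where $q'$ occurs in $S^*$ and $\sigma$ is defined
on the free variables of $q'$. Apply $\sigma\cup\{x/t\}$ to the quantification
clause of $q'$. For (b), write $q=q'\sigma$ and $b=b'\sigma$, where $q',b'$
occur in variants of clauses of $S^*$ and share no free variable. Apply
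$\sigma$ to the witnessing clause of $(q',b')$.
\end{IEEEproof}

\begin{lemma}[Transversal Lemma]
\label{le:tr}
Let $S^*$ be a set of clauses of $\mc L^+$, closed under hyperresolution, with
$\square\notin S^*$. Let $G$ be the set of closed instances of its clauses.
Then some $M\subseteq\bigcup G$ meets every clause of $G$ and contains no
contradiction.
\end{lemma}

\begin{IEEEproof}
Call a subset of $\bigcup G$ a transversal if it meets every clause of $G$. As
$\square\notin G$, the set $\bigcup G$ is one. Clauses are finite, so the
intersection of a nested family of transversals is a transversal. Hence there
is a minimal transversal $M$. For each $l\in M$, the set $M-\{l\}$ misses some
clause of $G$, and that clause meets $M$ in $l$ alone.

Suppose that $l_0,\dots,l_n\in M$ form a contradiction. Choose variants
$C_0,\dots,C_n$ of clauses of $S^*$, no two sharing a free variable, and one
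substitution $\sigma$ of closed terms for their free variables, so that
\[
C_i\sigma\cap M=\{l_i\}\qquad(i\leq n).
\]
Put $K_i=\{l\in C_i\mid l\sigma=l_i\}$, with equalities written in the
direction of $l_i$, and $R_i=C_i-K_i$. Then $\sigma$ unifies (\ref{eq:unif})
for a suitable $E$, so it factors through a most general unifier $\theta$ (see
the Appendix for bound variables). The hyperresolvent $(\bigcup_iR_i)\theta$
lies in $S^*$. Its closed instance $\bigcup_iR_i\sigma$ therefore lies in $G$.
But this clause misses $M$, which is impossible.
\end{IEEEproof}

\begin{lemma}[Embedding Lemma]
\label{le:emb}
Let $P$ be a countable linear order with a least and a greatest point, both
lying in a finite set $F\subseteq P$. Every strictly increasing map
$F\to[0,1]$ extends to a strictly increasing map $v:P\to[0,1]$ preserving all
existing infima and suprema of non-empty sets.
\end{lemma}

\begin{IEEEproof}
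Regard the points of $F$ as placed. Enumerate the others, and place each at the
midpoint of the values of its lower and upper neighbours among the finitely
many points placed before it. The resulting map $v$ is strictly increasing.

Let $q=\inf A$ with $A\neq\emptyset$. If $q\in A$, then $v(q)=\inf v[A]$.
Otherwise, for each $b>q$ there is $a\in A$ with $q<a<b$. So, after $q$ is
placed, its upper neighbour changes infinitely often. Each change halves the
distance from $v(q)$ to the value of that neighbour. Every such neighbour has a
member of $A$ below it, so again $v(q)=\inf v[A]$. Suprema are symmetric.
\end{IEEEproof}

\begin{theorem}[Refutational Soundness and Completeness]
\label{T}
Let $\mc L$ be countable and contain a constant symbol. Let $S$ be a set of
order clauses of $\mc L$ in which only finitely many truth constants occur, as
is the case whenever $C_{\mc L}$ is finite. Then $\square\in\clo(S)$ if and
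only if $S$ is unsatisfiable.
\end{theorem}

\begin{IEEEproof}
($\Longrightarrow$)
We expand a model of $S$, step by step, to a model of any given deduction from
$S$. The clauses of $\ordt(S)$ and the quantification and trichotomy clauses
hold in every interpretation. In a hyperresolution step, under any assignment,
all $C_i\theta$ are true and some $K_i\theta$ is false. So some $R_i\theta$ is
true.

Consider a witnessing step for $q=\forall x\,a$ and $b$. The truth values of
$q$ and $b$ depend only on the tuple $\vec d$ of values of $\fts(q),\fts(b)$.
That of $a$ depends only on $\vec d$ and the value $u$ of $x$. If, at $\vec d$,
the value of $q$ is less than that of $b$, then so is the value of $a$ for some
$u$. Let $w(\vec d)$ be such a $u$, making the first literal true. Otherwise,
one of the other two literals is true, and $w(\vec d)$ may be arbitrary. Since
$w$ is new, $S$ and the earlier clauses remain true. The existential case is
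symmetric. Hence a satisfiable $S$ has no refutation.

($\Longleftarrow$)
Assume only that $S$ has no refutation without trichotomy. We construct a
model. Take $S^*$, $G$, $\mc B$ from Lemma~\ref{le:sat}. Then
$\square\notin S^*$, and Lemma~\ref{le:tr} supplies $M$. The literals of the
unit clauses $\ordt(S)$ belong to $M$.

\emph{The order.}
For $\varepsilon,\upsilon\in\mc B$, write $\varepsilon\sqsubseteq\upsilon$ if
$\varepsilon=\upsilon$ or $M$ contains a chain from $\varepsilon$ to
$\upsilon$. This is a preorder. Let $P$ be the associated partial order of
equivalence classes $[\varepsilon]$. Then
\begin{equation}
\label{eq:lit}
\begin{aligned}
(\varepsilon\geql\upsilon)\in M&\ \Longrightarrow\ [\varepsilon]=[\upsilon],\\
(\varepsilon\gle\upsilon)\in M&\ \Longrightarrow\ [\varepsilon]<[\upsilon].
\end{aligned}
\end{equation}
The inequality is strict because $\upsilon\sqsubseteq\varepsilon$ would give a
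contradiction in $M$. A chain in $M$ that ends in $\gz$ or begins with $\gu$
consists of equalities, and so can be reversed. Thus $[\gz]$ is minimal and
$[\gu]$ is maximal, and they are distinct by (\ref{eq:lit}). Extend the order
on the other classes to a linear one, and put $[\gz]$ first and $[\gu]$ last.
From now on, $P$ carries this linear order. It extends the original one, so
(\ref{eq:lit}) still holds.

\emph{The quantifiers.}
For quantified atoms in $\mc B$, we claim that in $P$,
\begin{equation}
\label{eq:q}
[\forall x\,a]=\inf_{t\in\mc U}\,[a(x/t)],\quad
[\exists x\,a]=\sup_{t\in\mc U}\,[a(x/t)].
\end{equation}
Let $q=\forall x\,a$. By Lemma~\ref{le:sat}(a), every $a(x/t)$ lies in $\mc B$.
Since $M$ meets the clauses listed there, (\ref{eq:lit}) gives
$[q]\leq[a(x/t)]$. Now let $[b]>[q]$. By (\ref{eq:lit}), $M$ contains neither
$b\geql q$ nor $b\gle q$. By Lemma~\ref{le:sat}(b), it contains $a(x/t)\gle b$
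for some $t$. So $[b]$ is not a lower bound, and $[q]$ is the greatest one. The
existential case is symmetric.

\emph{The model.}
No rule introduces a truth constant, so those in $\mc B$ are the finitely many
constants of $\ordt(S)$. By (\ref{eq:lit}), the map $[\bar c]\mapsto c$ on
their classes is well defined and strictly increasing. Extend it to
$v:P\to[0,1]$ by Lemma~\ref{le:emb}. Let $\mf A$ have the universum $\mc U$,
with every closed term denoting itself. Give a closed atom $a$ the truth value
$v([a])$ if $a\in\mc B$, and $0$ otherwise.

Every $\varepsilon\in\mc B$ has the truth value $v([\varepsilon])$ in $\mf A$.
For atoms and truth constants, this holds by definition. For quantified atoms,
it follows from (\ref{eq:q}), because $v$ preserves infima and suprema. By
(\ref{eq:lit}), all literals of $M$ are therefore true, and hence so are all
clauses of $G$. A variable assignment $e$ in $\mf A$ is a substitution of
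closed terms, and a clause $C\in S$ is true under $e$ exactly when $Ce\in G$ is
true. So the reduct of $\mf A$ to $\mc L$ is a model of $S$.
\end{IEEEproof}

\begin{corollary}
Under the assumptions of Theorem~\ref{T}, if $S$ has a refutation, then it has
one without the trichotomy rules.
\end{corollary}

\begin{IEEEproof}
Otherwise, the second half of the proof gives a model of $S$, which the first
half excludes.
\end{IEEEproof}

\section{An example}
\label{S4}

Lemma~\ref{le:sat} works within one growing deduction, and the following
example shows why $\clo(S)$ cannot serve as $S^*$. Let $0<c<1$ and
\[
S=\{\forall x\,p(x)\gle\bar c,\ \ \bar c\gle\exists x\,p(x)\}.
\]
Any interpretation in which $p$ takes both the values $0$ and $1$ is a model of
$S$. Witnessing, with a nullary symbol $w$, gives
\[
p(w)\gle\bar c\vee\bar c\geql\forall x\,p(x)\vee\bar c\gle\forall x\,p(x).
\]
Two hyperresolution steps with the first clause of $S$ leave $p(w)\gle\bar c$.
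In a different deduction, the same symbol $w$ is still unused, and the
symmetric steps give $\bar c\gle p(w)$. These two unit clauses form a
contradiction, although $\square\notin\clo(S)$. So $\clo(S)$ is not closed
under hyperresolution.

All clauses in the example are closed. Accordingly, the Reduction and Unit
Lemmata of \cite{Gul23b} should be read with a convention that keeps the
witness symbols of different deductions apart. The proof above needs no such
convention.

\section{Conclusions}
\label{S5}

We have reproved Theorem~5 of \cite{Gul23b} for the same calculus and under its
original assumptions, with the finiteness of the set of truth constants
required only of the clausal theory. Each of the three remaining kinds of rule
has one task. Hyperresolution keeps contradictions out of a minimal
transversal. Quantification makes a quantified atom a bound of its instances,
and witnessing makes that bound exact. The finiteness assumption is used only
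to apply Lemma~\ref{le:emb}.

\section{Appendix}

\subsection{Substitutions}

In Lemma~\ref{le:tr}, a substitution $\sigma$ of closed terms unifies the sets
(\ref{eq:unif}), which may contain quantified atoms. The ordinary Unification
Theorem covers this case as follows.

Read a quantified atom $q=Qx\,p(t_0,\dots,t_n)$ as an atom with the arguments
$\fts(q)$, whose predicate symbol records $Q$, $x$, $p$, and the positions of
$x$. Read truth constants as nullary atoms. The literals of each $K_i$ have the
same connective, so replace $K_i$ by the set of its left sides and the set of
its right sides. An applicable substitution unifies the original sets exactly
when it unifies these sets of atoms.

Since $\sigma$ is a unifier, the sets of atoms have a most general unifier with
no new function symbols. Define it on all free variables of the premises,
taking the identity on those it does not move. Then rename the variables in its
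values injectively to variables not bound in any premise. The result $\theta$
is still a most general unifier. It captures no variable, so it is applicable,
as the hyperresolution rule requires. Finally, $\sigma=\theta\gamma$ on the
free variables of the premises, for some substitution $\gamma$ of closed terms.
Hence $(R_i\theta)\gamma=R_i\sigma$ for all $i\leq n$.

\end{document}
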